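# Limits of Singling Out from Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen (2022) constructed a data distribution and a hierarchy for which every minimal $k$-anonymizer lets an attacker single out all $N$ records at once. The attributes in that construction are correlated. We determine how much of the attack survives when they are independent, for $k\ge3$ and finite attribute domains.

First, we give one minimal $k$-anonymizer against which a compound predicate singling-out attack with constant success probability isolates at most $N/k+o(N)$ records. This holds for every product distribution, every hierarchy and every number of attributes. The fraction $1/k$ is optimal within a factor of two, and asymptotically optimal as $k$ grows. Second, we derive the bound from an analogue of Arrow's theorem: against this anonymizer, a predicate that isolates reliably is essentially a test of one attribute within one group of rows. Third, on uniform data with $\omega(\log N)$ attributes and a suppression hierarchy, another minimal anonymizer holds every predicate to isolation probability $1/e+O(1/k)+o(1)$. Yet a distribution that polynomially many samples cannot tell from uniform bits exposes all $N$ records.

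## 1 Introduction

A $k$-anonymizer coarsens a dataset until each row appears at least $k$ times. It is *minimal* if its output cannot be refined without losing that property. Cohen [8] showed that minimality is itself informative. For a suitable distribution and hierarchy, an attacker who sees any minimal output can write down $N$ disjoint predicates of negligible weight, each matching exactly one record. This is a *compound predicate singling-out (PSO) attack*.

**Motivation.** The earlier attack of Cohen and Nissim [10] asks little of the data beyond entropy, but each of its predicates succeeds with probability only about $1/e$. Cohen's attack is almost certain to succeed, but its attributes share a hidden variable. Can one have both advantages?

The natural test case is a distribution with independent attributes. The attacker still has great freedom there. She may choose the number of attributes, their marginals and their hierarchies, all depending on $N$. She may also combine clues from different equivalence classes, since minimality constrains the classes jointly. An impossibility result must account for all of this.

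**Contributions.** We work with finite domains and $k\ge 3$.

First, we prove that independence costs the attacker a factor of $k$. We describe a polynomial-time minimal anonymizer, $\mathsf{Lex}$, that does not know the distribution. On any product distribution, an attacker who outputs $(1/k+\varepsilon)N$ disjoint predicates has probability $O(\log N/(\varepsilon^4N))$ that they all isolate. She may be computationally unbounded, and her predicates may have any weight. Conversely, a single attribute can expose $(1-o_k(1))N/k$ records under every minimal anonymizer.

Second, we describe all reliable predicates against $\mathsf{Lex}$ on product distributions. One that isolates with probability $1-\alpha$ agrees, with probability $1-O(\alpha)$, with a test of one attribute within one group. Consequently at most $(1/k+O(\alpha))N$ disjoint predicates are that reliable. Both terms are necessary.

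Third, we study uniform data in high dimension under suppression. Here the constant $1/e$ of [10] is optimal as $k$ grows, even for minimal anonymizers. With at least three symbols per attribute, downcoding of many rows can be prevented too. Full independence matters: the attack on all $N$ records can persist when every $\Omega(D)$ of the $D$ attributes are independent.

**Organization.** Section 2 covers earlier work and Section 3 fixes definitions. Section 4 presents the $N/k$ bound and the matching attack. Section 5 treats uniform and nearly uniform data, and Section 6 concludes. The appendix contains the proofs.

## 2 Related Work

Cohen [8] introduced downcoding and compound PSO attacks. He asked which distributions allow downcoding, when it is impossible, and whether vulnerability can be tested. Cohen et al. [9] still list the dependence on the distribution as unknown. Chhillar et al. [7] attack the local recoding algorithm of ARX without knowing the distribution. Their attack narrows the possible inputs of that algorithm and does not bound what other attacks can do.

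Li, Qardaji and Su [15] obtain privacy by combining sampling with a data-independent recoding, which is generally not minimal. Cormode et al. [11] limit minimality attacks on a separate sensitive attribute. We know of no earlier bound on compound PSO attacks against a minimal anonymizer.

We borrow several ideas. Splitting top-down and padding a leftover group appears in He and Naughton [13]. Our dictatorship argument follows the plan of Kalai's proof of Arrow's theorem [14], and is related to the work of Alon et al. [1] on products of complete graphs. Claim A.5 is a version of the Friedgut–Kalai–Naor theorem [12]; see Filmus [6] for functions of small mean. We use a theorem of Brändén and Huh [3], and the spectral-gap induction of Carlen, Carvalho and Loss [4]. The difficulty particular to our setting is that a predicate may be spread over many dependent classes of unbounded size.

## 3 Preliminaries

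### 3.1 Notation

A dataset $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)$ consists of i.i.d. records from a distribution $U$ on a finite set $\mathcal U_1\times\dots\times\mathcal U_D$. We call $U$ a *product distribution* if $U=\mu_1\times\dots\times\mu_D$. We write $\mathrm{negl}(N)$ for $N^{-\omega(1)}$. Implied constants are absolute unless stated otherwise.

### 3.2 $k$-anonymity

We use the model of [8], in which every attribute is a quasi-identifier. A *hierarchy* on $\mathcal U_d$ is a tree of subsets, called labels. Its root is $\mathcal U_d$, its leaves are singletons, and the children of a label partition it. Repeated labels are identified. The *suppression* hierarchy has only the root and the leaves.

A *table* $\mathbf Y$ for $\mathbf X$ replaces each entry by a label containing it. A *class* is a maximal set of identical rows. The table is *$k$-anonymous* if every class has at least $k$ rows. It is *minimal* if, in addition, no other $k$-anonymous table for $\mathbf X$ is contained in it entry by entry. A *downcoding* of $\mathbf Y$ is any other table for $\mathbf X$ contained in $\mathbf Y$. We let the attacker's downcoding be reordered within classes.

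### 3.3 Singling out

A predicate *isolates* if exactly one row of $\mathbf X$ satisfies it. Its *weight* is its probability under $U$. Predicates are *disjoint* if no point in the support of $U$ satisfies two of them.

**Definition 3.1** ([8]). An *$(\alpha,L)$-compound PSO attack* takes $\mathbf Y$ and, with probability at least $1-\alpha$, outputs at least $L$ disjoint predicates of negligible weight that all isolate. The attack may depend on $U$.

## 4 A ceiling on compound singling out

### 4.1 Overview

Our anonymizer settles one attribute completely before reading the next. This suffices for minimality, and it keeps the columns of $\mathbf X$ independent even given the output. The attacker may learn much about the values that a class takes in each column. She learns nothing about how those values are joined into records.

Now view each column as a voter. A predicate must elect exactly one row while examining each row separately. As in Arrow's theorem, once there are three candidates, the only reliable way to do so is to obey a single voter. Different columns elect their rows independently, so too many such predicates will collide.

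### 4.2 Definition

> **Algorithm 1: $\mathsf{Split}(P,v)$ on one column.** The input is a set $P$ of at least $k$ rows whose entries lie in the label $v$.
>
> 1. If $v$ is a leaf, form the group $P$ with label $v$ and stop.
> 2. For each child $w$ of $v$, let $P_w$ be the rows of $P$ with entry in $w$. Call $w$ *heavy* if $|P_w|\ge k$. Let $O$ be the rows in the other children.
> 3. If $|O|\ge k$, form the group $O$ with label $v$.
> 4. If $0<|O|<k$, let $w$ be the first heavy child. If $|O|+|P_w|<2k$, put $F=P_w$. Otherwise let $F$ be a uniformly random subset of $P_w$ of size $k-|O|$. Form the *padded* group $O\cup F$ with label $v$, and remove $F$ from $P_w$.
> 5. Run $\mathsf{Split}(P_w,w)$ for every heavy child with $P_w\neq\emptyset$.

**Definition 4.1.** The anonymizer $\mathsf{Lex}$ starts from the partition $\mathcal G_0=\{[N]\}$. For $d=1,\dots,D$, it runs $\mathsf{Split}(P,\mathcal U_d)$ on column $d$ for each $P\in\mathcal G_{d-1}$. The resulting groups form $\mathcal G_d$, and their labels form column $d$ of $\mathbf Y$.

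The *transcript* $\tau$ consists of $\mathbf Y$, with its rows in their original order, and the pair $(w,|O|)$ for each padded group. Our bounds allow the attacker to see all of $\tau$. The running time is polynomial in $N$, $D$ and the size of the hierarchies.

### 4.3 Independent attributes expose one record in $k$

In the next three theorems, $N\ge k\ge3$, the dimension and hierarchies are arbitrary, $U$ is any product distribution, and the anonymizer is $\mathsf{Lex}$.

**Theorem 4.1.** *$\mathsf{Lex}$ is a minimal $k$-anonymizer. For every $\varepsilon\in(0,1]$ and every attacker, the probability of outputting at least $(1/k+\varepsilon)N$ disjoint predicates that all isolate is*
$$O\!\left(\frac{\log N}{\varepsilon^4N}\right).$$

Thus for fixed $\alpha<1$, an $(\alpha,L)$-compound PSO attack has $L\le N/k+O_\alpha(N^{3/4}\log^{1/4}N)$. Theorem 5.2 of [8] achieves $L=N$ with correlated attributes.

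**Theorem 4.2.** *Condition on a transcript. Suppose $\psi$ isolates with probability at least $1-\alpha$. Then there are an attribute $d$, a group $G\in\mathcal G_d$ and a set $A\subseteq\mathcal U_d$ such that, with probability $1-O(\alpha)$,*
$$\psi(\mathbf x_i)=\mathbb I(i\in G\text{ and }x_{i,d}\in A)\qquad\text{for all }i\in[N].$$

**Theorem 4.3.** *Condition on a transcript and let $\alpha\le1/2$. A family of disjoint predicates, each isolating with probability at least $1-\alpha$, has at most $(1/k+O(\alpha))N$ members.*

No other minimal anonymizer does much better. The following attack combines the endpoint example of [10] with the clusters of [8].

**Theorem 4.4.** *Fix $k\ge3$. There are a distribution on a single attribute and a hierarchy, depending on $N$, for which every minimal $k$-anonymizer admits a $(\mathrm{negl}(N),L)$-compound PSO attack with*
$$L=\max\left\{\frac{N}{2k-1},\ \frac{(1-2/k)\,N}{k+4\sqrt{k\ln k}}\right\}.$$

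### 4.4 Example: top-coded attributes

In the *top-coding* hierarchy on $[T]$, the label $[t]$ has children $[t-1]$ and $\{t\}$. Take $D=1+\lfloor\alpha k\rfloor$ independent uniform attributes with this hierarchy. Let $k$ divide $N$, and let $T\to\infty$ so that ties can be ignored.

Then $\mathsf{Lex}$ forms $N/k$ classes from the first column and publishes the maximum of each class in each column. For every class and every $d$, consider the predicate

> attribute $d$ equals this class's maximum, and no earlier attribute equals a maximum published in its column.

These predicates are disjoint. The $d$th predicate of a class isolates when the row holding its $d$th maximum holds none of the earlier ones. This has probability $(1-1/k)^{d-1}\ge1-\alpha$. There are $DN/k\ge\max\{N/k,\alpha N\}$ predicates, so both terms in Theorem 4.3 are needed.

## 5 Uniform and nearly uniform data

The example relies on a lopsided hierarchy, in which a label points to one extreme record. On uniform data with suppression, even one reliable predicate is out of reach for large $k$.

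**Theorem 5.1.** *Fix $k\ge3$ and $b\ge2$. Let $k\mid N$ and $D=\omega(\log N)$, and let $U$ be uniform on $[b]^D$ with the suppression hierarchy. Some minimal $k$-anonymizer has the following properties.*

1. *Any attacker's predicate isolates with probability at most $1/e+O(1/k)+\mathrm{negl}(N)$.*
2. *If $b\ge3$, any attacker outputs a downcoding that refines at least $\Delta$ rows with probability at most $e^{-c\Delta}+\mathrm{negl}(N)$, where $c=c(k,b)>0$.*

Limited independence gives no such protection. The next construction is a variant of a random frameproof code [2].

**Theorem 5.2.** *Fix $k\ge3$ and let $D=\omega(\log N)$. There are $\gamma=\gamma(k)>0$ and a randomly chosen distribution $U$ on $\{0,1\}^D$ with the following properties for large $N$.*

1. *Any $\lfloor\gamma D\rfloor$ attributes are independent and uniform under $U$.*
2. *Except with negligible probability over $U$, every minimal $k$-anonymizer using suppression admits a $(\mathrm{negl}(N),N)$-compound PSO attack.*
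3. *Averaged over $U$, any $\mathrm{poly}(N)$ samples are within negligible total variation distance of uniform samples.*

So when the attacker knows $U$, as in [8], polynomially many samples cannot in general decide whether a distribution is vulnerable.

## 6 Conclusions

Correlation between attributes is necessary for Cohen's strongest attack. Without it, minimality forces the reliable isolation of about one record in $k$ at most.

This does not make $\mathsf{Lex}$ private. One record in $k$ is a great many. Moreover, with many top-coded attributes, nearly every record is isolated by one of the predicates of Section 4.4. The attacker just cannot tell which predicates succeeded.

We leave open the case $k=2$, the exact optimal fraction for fixed $k$, and the behavior under local dependence such as a Markov chain on the attributes.

## A Deferred Proofs

### A.1 What $\mathsf{Lex}$ reveals

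**Claim A.1.** *$\mathsf{Lex}$ is a minimal $k$-anonymizer.*

*Proof.* Every group and every recursive call has at least $k$ rows, so the output is $k$-anonymous.

Consider a call $\mathsf{Split}(P,v)$ and a correct refinement of its labels in which each label is used by at least $k$ rows of $P$. We show that nothing has changed. Rows of $O$ must keep $v$, because their children contain fewer than $k$ rows. Hence in a padded group at least $k$ rows keep $v$, since no row outside the group may use it. If the group has size $k$, these are all its rows. Otherwise the group is $O\cup P_w$ and has fewer than $2k$ rows, which leaves too few for a label inside $w$. So the group at $v$ is unchanged. The remaining rows in different children cannot share a label, and induction applies to each child.

Now let a $k$-anonymous table for $\mathbf X$ refine $\mathbf Y$ and agree with it on the first $d-1$ columns. Distinct parts of $\mathcal G_{d-1}$ differ on those columns, so each class of the refinement lies in one part. By the previous paragraph, the tables also agree on column $d$. ∎

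A *capped vector* is a sequence of i.i.d. symbols from a finite alphabet, conditioned on each symbol $a$ occurring at most $c_a$ times. It is exchangeable. Conditioning on one entry leaves a capped vector.

**Claim A.2.** *Given $\tau$, the vectors $(x_{i,d})_{i\in G}$, for $d\in[D]$ and $G\in\mathcal G_d$, are independent. Each is generated by drawing a capped vector over an alphabet of disjoint subsets of $\mathcal U_d$, and then drawing the entries independently from $\mu_d$ restricted to those subsets. Either all caps are at least $2$, or the alphabet has two symbols.*

*Proof.* For each call $\mathsf{Split}(P,v)$, the transcript specifies the group $G$ formed at $v$, if any. It also specifies the set $\mathcal R$ of children that receive recursive calls, and the rows sent to each. A dataset can produce $\tau$ exactly when every group meets the appropriate condition below.

- *Step 1.* Every entry of $G$ lies in the leaf $v$.
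- *Step 3.* The entries of $G$ lie in children of $v$ outside $\mathcal R$, with at most $k-1\ge2$ in each.
- *Step 4, with recorded pair $(w,r)$.* Exactly $r$ entries of $G$ lie in the union of the children outside $\mathcal R\cup\{w\}$. The other $|G|-r$ lie in $w$.

When these conditions hold, the probability of the required random choices depends only on sizes recorded in $\tau$. Bayes' rule therefore gives the product prior, conditioned separately in each group of each column. Each condition has the stated form. ∎

From now through Section A.4 we condition on $\tau$. Let $t_{i,d}$ be the symbol of $x_{i,d}$ in Claim A.2. Add a column $D+1$ of i.i.d. finite seeds, each supplying the draws within subsets for its row. Put $\mathcal G_{D+1}=\mathcal G_D$, with no binding caps in this column. Then $\mathbf x_i$ is a function of $t_i=(t_{i,1},\dots,t_{i,D+1})$.

Call $(t_{i,d})_{i\in G}$ the *block* $(d,G)$. Blocks are independent capped vectors, the partitions $\mathcal G_d$ are nested, and rows of one class are exchangeable.

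For disjoint sets $A,B$ of symbols, every block satisfies
$$\Pr[\text{exactly one entry is in }A\text{ and exactly one is in }B]\le\tfrac12. \tag{1}$$
With two symbols the event is impossible, because $|G|\ge3$. With caps at least $2$, condition on there being two entries in $A\cup B$, on their positions, and on all other entries. Those two entries are then i.i.d., which gives (1).

### A.2 Variance estimates

We use the following consequence of [3, Theorems 2.16 and 3.10]. Let $J$ be the set of nonnegative integer vectors $n$ with sum $g\ge2$ and $n_a\le c_a$ for all $a$. This set is M-convex. Therefore the Hessian of $\sum_{n\in J}\prod_a z_a^{n_a}/n_a!$ has at most one positive eigenvalue at every positive $z$.

**Claim A.3.** *Let $(s_1,\dots,s_g)$ be a capped vector, $g\ge2$, and let $(Rh)(a)=\mathbb E[h(s_2)\mid s_1=a]$. On mean-zero functions, the eigenvalues of $R$ lie in $[-1/(g-1),0]$. For mean-zero $h_1,\dots,h_g$ with average $\bar h$,*
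$$\sum_i\|h_i-\bar h\|^2\ \le\ \operatorname{Var}\sum_i h_i(s_i)\ \le\ \frac g{g-1}\sum_i\|h_i\|^2. \tag{2}$$
*Norms are in $L^2$ of the marginal distribution.*

*Proof.* Let $z$ be the symbol probabilities before conditioning, with zero-probability symbols discarded. Then $\Pr[s_1=a,s_2=b]$ is proportional to $z_az_b$ times the $(a,b)$ entry of the Hessian above. By Sylvester's law of inertia, the self-adjoint operator $R$ has at most one positive eigenvalue. The constant function accounts for it.

Expanding the variance gives
$$\operatorname{Var}\sum_i h_i(s_i)=\sum_i\langle h_i-\bar h,(I-R)(h_i-\bar h)\rangle+g\langle\bar h,(I+(g-1)R)\bar h\rangle.$$
Taking all $h_i$ equal shows that $I+(g-1)R\succeq0$. This proves the eigenvalue bound, and (2) follows from the same identity. ∎

Each row $t_i$ has independent coordinates. A function of it thus has an orthogonal Efron–Stein decomposition $f=\sum_S f_S$, where $f_S$ depends only on the coordinates in $S$ and has mean zero in each. Write $f^{\ge2}=\sum_{|S|\ge2}f_S$.

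**Claim A.4.** *For any functions $f_i$ of $t_i$,*
$$\frac12\sum_i\|f_i^{\ge2}\|^2\ \le\ \operatorname{Var}\sum_i f_i\ \le\ 2\sum_i\operatorname{Var}f_i.$$
*The upper bound also holds after conditioning on one row.*

*Proof.* Columns are independent, so components with different $S$ are orthogonal even across rows. Fix $S\neq\emptyset$ and put $d=\max S$. Components in different parts of $\mathcal G_d$ are orthogonal, because their blocks in column $d$ are independent.

Consider a part $G\in\mathcal G_d$ of size $g\ge2$. In every column of $S$, its rows lie in one block of length at least $g$. Tensoring the operators of Claim A.3 gives, for distinct $i,j\in G$,
$$|\mathbb E f_{i,S}f_{j,S}|\le(g-1)^{-|S|}\|f_{i,S}\|\,\|f_{j,S}\|.$$
So the cross terms within $G$ total at most $(g-1)^{1-|S|}\sum_{i\in G}\|f_{i,S}\|^2$ in absolute value. The factor is at most $1$ always, and at most $1/2$ when $g\ge3$ and $|S|\ge2$. Summing proves both bounds.

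Conditioning on a row leaves independent capped blocks on nested partitions of the other rows. The upper bound used nothing more. ∎

**Claim A.5.** *Let $f$ be a $\{0,1\}$-valued function of independent variables, with $\mathbb Ef\le0.4$ and $\eta=\|f^{\ge2}\|^2\le10^{-5}$. Let $g_d$ be the conditional expectation of $f$ given the $d$th variable, and let $a_d=\mathbb I(g_d\ge3/4)$. Then*
$$\operatorname{Var}\Big(f-\sum_d a_d\Big)\le181\eta.$$

*Proof.* Write $e(u)=\exp(2\pi\sqrt{-1}\,u)$ and $\varphi_d=\mathbb E\,e(g_d)$. The function $f$ is integer-valued, and $f-f^{\ge2}$ differs from $\sum_d g_d$ by a constant. Hence
$$\prod_d|\varphi_d|=|\mathbb E\,e(f^{\ge2})|\ge1-2\pi^2\eta,$$
which implies $\sum_d(1-|\varphi_d|)\le4\pi^2\eta$.

Choose $c_d\in[-0.1,0.9)$ with $\varphi_d=|\varphi_d|e(c_d)$. Since $1-\cos2\pi u\ge8\operatorname{dist}(u,\mathbb Z)^2$,
$$\sum_d\mathbb E\operatorname{dist}(g_d-c_d,\mathbb Z)^2\le5\eta. \tag{3}$$
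By Markov's inequality, $g_d\le0.45$ with probability at least $1/9$. If $c_d\ge0.5$, the $d$th term of (3) would be at least $0.05^2/9>5\eta$. So $c_d<0.5$.

It follows that $|g_d-c_d-a_d|\le0.85$, and hence $|g_d-c_d-a_d|\le6\operatorname{dist}(g_d-c_d,\mathbb Z)$. Therefore
$$\operatorname{Var}\Big(f-\sum_d a_d\Big)=\eta+\sum_d\operatorname{Var}(g_d-a_d)\le181\eta.\qquad∎$$

### A.3 Theorem 4.2

We may assume that $\alpha$ is below a small absolute constant, since otherwise the statement is trivial.

**Controlling the second moment.** Let $Z=\sum_i\psi(\mathbf x_i)$. Rare large values of $Z$ might inflate its variance, so we first trim $\psi$.

Put $W_i=Z-\psi(\mathbf x_i)$ and $h_i=\mathbb E[W_i\mid t_i]$. Claim A.4 gives $\mathbb E[W_i^2\mid t_i]\le h_i^2+2h_i$. For a nonnegative integer variable $W$, Hölder's inequality gives
$$(\mathbb EW)^3\le\mathbb E[W^{-1};W\ge1]\,(\mathbb EW^2)^2.$$
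Applying this conditionally on $t_i$, and using $W+1\le2W$ for $W\ge1$, we obtain
$$\alpha\ge\Pr[Z\ge2]=\sum_i\mathbb E\,\frac{\psi(\mathbf x_i)\,\mathbb I(W_i\ge1)}{W_i+1}\ \ge\ \sum_i\mathbb E\,\frac{\psi(\mathbf x_i)\,h_i}{2(h_i+2)^2}. \tag{4}$$

Let $f_i=\psi(\mathbf x_i)\,\mathbb I(h_i\le1)$ and $Z'=\sum_i f_i$. By (4),
$$\mathbb EZ'(Z'-1)\le\sum_i\mathbb Ef_ih_i\le18\alpha.$$
When $h_i>1$, Cauchy–Schwarz gives
$$\Pr[W_i=0\mid t_i]\le\frac2{h_i+2}\le\frac{6h_i}{(h_i+2)^2}.$$
So (4) also yields $\Pr[Z=1,Z'=0]\le12\alpha$. Thus $Z=Z'=1$ with probability at least $1-13\alpha$, and on that event $f_i=\psi(\mathbf x_i)$ for every $i$. Moreover,
$$\mathbb E(Z'-1)^2\le\Pr[Z'=0]+\mathbb EZ'(Z'-1)\le31\alpha.$$

Put $p_i=\mathbb Ef_i$. Since $Z'$ is an integer, $|\sum_i p_i-1|\le31\alpha$. The $p_i$ are equal within each class, and classes have at least three rows. Hence $p_i\le0.335$ for small $\alpha$.

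**Reducing to single attributes.** By Claim A.4, $\sum_i\|f_i^{\ge2}\|^2\le62\alpha$. Apply Claim A.5 to each $f_i$. We get indicators $a_{i,d}$, each depending only on $t_{i,d}$, with
$$\sum_i\operatorname{Var}\Big(f_i-\sum_d a_{i,d}\Big)=O(\alpha). \tag{5}$$
Markov's inequality gives $\mathbb Ea_{i,d}\le\frac43p_i\le0.45$.

For each block let $n_{d,G}=\sum_{i\in G}a_{i,d}$. These counts are independent. By (5), Claim A.4 and the bound on $\operatorname{Var}Z'$,
$$\sum_{d,G}\operatorname{Var}n_{d,G}=\operatorname{Var}\sum_{i,d}a_{i,d}=O(\alpha). \tag{6}$$

**Only one block matters.** Let $V=\sum_{i,d}\operatorname{Var}a_{i,d}$. By (5) and the triangle inequality, $\sqrt V$ is within $O(\sqrt\alpha)$ of $\sqrt{\sum_i p_i(1-p_i)}$. So $0.5\le V\le1.05$.

Call a block *active* if $\mathbb En_{d,G}>1/2$. An integer variable with mean $m\in[0,1/2]$ has variance at least $m/2$. By (6), the inactive blocks have total mean $O(\alpha)$, and so contribute $O(\alpha)$ to $V$.

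An active block has mean at most $\frac43\sum_i p_i<3/2$. By (6) its mean is within $O(\sqrt\alpha)$ of an integer, which must be $1$. It therefore contributes at least $0.55(1-O(\sqrt\alpha))\ge0.54$ to $V$. Hence there is exactly one active block, say $(d,G)$.

Set $a_i=a_{i,d}$ for $i\in G$, and $a_i=0$ otherwise. Dropping the inactive blocks from (5) gives $\sum_i\operatorname{Var}(f_i-a_i)=O(\alpha)$. An integer variable whose mean lies in $[-1/2,1/2]$ is nonzero with probability at most four times its variance. Therefore
$$\sum_i\Pr[f_i\ne a_i]=O(\alpha).$$

**One set serves every row.** For $i\in G$, write $a_i=\mathbb I(t_{i,d}\in A_i)$. By (2) and (6), the centered indicators of the sets $A_i$ have total squared distance $O(\alpha)$ from their average. Let $A$ be the set whose centered indicator is closest to that average. Then
$$\sum_{i\in G}\operatorname{Var}\big(a_i-\mathbb I(t_{i,d}\in A)\big)=O(\alpha).$$
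By the same fact about integer variables, replacing every $A_i$ by $A$ changes some $a_i$ with probability $O(\alpha)$.

Finally, $d$ is not the seed column. There the number of entries in $A$ is binomial with at least three trials, and equals one with probability at most $4/9$. So $d\le D$, and the union of the symbols in $A$ is the required subset of $\mathcal U_d$. ∎

### A.4 Theorems 4.3 and 4.1

*Proof of Theorem 4.3.* Suppose the family has $m$ members. Theorem 4.2 assigns a block $(d_l,G_l)$ and a set of symbols $A_l$ to the $l$th. Call a predicate *faithful* if it isolates and agrees with its description on all rows. Each is faithful with probability at least $1-\delta$, where $\delta=O(\alpha)$. Disjointness gives $m\le2N$, so we may assume $\delta<1/4$.

Suppose two predicates had the same block, with sets $A$ and $A'$. When both are faithful they select different rows. Then exactly one entry lies in $A\setminus A'$ and exactly one in $A'\setminus A$. This has probability above $1/2$, contrary to (1). So the blocks are distinct.

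For each $l$, place a ball on the unique row of $G_l$ whose entry lies in $A_l$. If there is no such unique row, place it independently and uniformly in $G_l$. The balls are independent, and ball $l$ is uniform on $G_l$ by exchangeability. The balls of faithful predicates occupy distinct rows. Hence
$$(1-\delta)m\le\sum_{i=1}^N\Big(1-\prod_{l:\,i\in G_l}\big(1-1/|G_l|\big)\Big).$$

For $p\le1/k$ we have $1-p\ge(1-1/k)^{kp}$. Also $\sum_i\sum_{l:\,i\in G_l}1/|G_l|=m$. With $s=m/N$, Jensen's inequality gives
$$(1-\delta)s\le1-(1-1/k)^{ks}. \tag{7}$$
In particular $s\le4/3$.

Suppose $s=1/k+u$ with $u>0$. Put $\kappa=-k\ln(1-1/k)$, so that $\kappa\ge1$ and $(1-1/k)\kappa\le1-1/(2k)$. For $u\le 3/2$ we have $(1-e^{-\kappa u})/\kappa\le1-e^{-u}\le u-u^2/4$. The right side of (7) is therefore
$$\frac1k+\Big(1-\frac1k\Big)(1-e^{-\kappa u})\ \le\ \frac1k+\Big(1-\frac1{2k}\Big)\Big(u-\frac{u^2}4\Big)\ \le\ s-\frac{us}5.$$
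So $u\le5\delta$. ∎

It remains to show that the failures cannot all be concentrated on a rare event.

**Claim A.6.** *If a function $\Phi$ of $(t_1,\dots,t_N)$ changes by at most $4$ whenever two rows change, then $\operatorname{Var}\Phi\le8N(1+\ln N)$.*

*Proof.* First let $\phi$ be a function of one capped vector $(s_1,\dots,s_g)$. Put $h_i=\mathbb E[\phi\mid s_i]-\mathbb E\phi$. Then $\sum_i\|h_i\|^2=\operatorname{Cov}(\phi,\sum_i h_i)$. Cauchy–Schwarz and (2) give $\sum_i\|h_i\|^2\le\frac g{g-1}\operatorname{Var}\phi$. Equivalently,
$$\frac1g\sum_i\mathbb E\operatorname{Var}(\phi\mid s_i)\ge\frac{g-2}{g-1}\operatorname{Var}\phi.$$
Induction on $g$, starting from the trivial case $g=2$, yields
$$\operatorname{Var}\phi\le\frac2g\sum_{i<j}\mathbb E\operatorname{Var}\big(\phi\mid(s_l)_{l\ne i,j}\big). \tag{8}$$

The partitions are nested, so we can renumber the rows to make every group an interval. Let $E_{ij}$ be conditional expectation given all rows except $i$ and $j$. Take the Efron–Stein decomposition $\Phi=\sum_{\mathcal S}\Phi_{\mathcal S}$ over the independent *blocks*. The operator $E_{ij}$ is a tensor product of conditional expectations within blocks, so it preserves each component space.

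For $\mathcal S\neq\emptyset$, choose a block $(d,G)\in\mathcal S$. Apply (8) to $\Phi_{\mathcal S}$ in that block, where it has mean zero, and average over the other blocks. Forgetting the rest of rows $i$ and $j$ can only increase the expected conditional variance. Since $j-i<|G|$ for $i<j$ in $G$,
$$\|\Phi_{\mathcal S}\|^2\le\sum_{1\le i<j\le N}\frac2{j-i}\,\|(I-E_{ij})\Phi_{\mathcal S}\|^2.$$
Sum over $\mathcal S$ and use $\|(I-E_{ij})\Phi\|^2\le4$. ∎

*Proof of Theorem 4.1.* Minimality is Claim A.1. Fix the transcript and the attacker's coins, and suppose she outputs at least $(1/k+\varepsilon)N$ disjoint predicates. Let $\Phi$ count those that fail to isolate.

Apply Theorem 4.3 with $\alpha=c\varepsilon$, for a small absolute constant $c$. At least $\varepsilon N/2$ of the predicates fail with probability above $c\varepsilon$, so $\mathbb E\Phi\ge c\varepsilon^2N/2$. By disjointness, changing a row affects at most two predicates. Claim A.6 and Chebyshev's inequality give
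$$\Pr[\Phi=0]\le\frac{\operatorname{Var}\Phi}{(\mathbb E\Phi)^2}=O\!\left(\frac{\log N}{\varepsilon^4N}\right).\qquad∎$$

### A.5 Theorem 4.4

Let $U$ be uniform on $[J]\times[T]$, regarded as one attribute, with $T=2^N$. The children of the root are the clusters $\{j\}\times[T]$, and each cluster is top-coded. The records are distinct except with negligible probability.

If a class has label $\{j\}\times[t]$, then $(j,t)$ is a record. Otherwise the whole class could be refined. The attacker outputs the predicate $x=(j,t)$ for each such label. These predicates are disjoint, isolate, and have negligible weight.

Take $J=1$. A class with at least $2k$ records could give its $k$ smallest a finer label. So there are at least $N/(2k-1)$ classes, and each yields a predicate.

Alternatively, take $J=\lfloor N/\lambda\rfloor$ with $\lambda=k+4\sqrt{k\ln k}$. By Chernoff's bound, a cluster has fewer than $k$ records with probability at most $e^{-(\lambda-k)^2/(2\lambda)}\le1/k$. By McDiarmid's inequality, at least $(1-2/k)N/\lambda+1$ clusters have $k$ or more records, except with negligible probability. If two of these lay entirely in the class labelled by the root, one could be split off. So all but at most one yield a predicate. ∎

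### A.6 Theorem 5.1

Divide the rows into fixed sets of size $k$, and suppress a column within a set exactly when it is nonconstant there. Output this table if it is minimal, and otherwise run $\mathsf{Lex}$.

A given outside record fits a set's generalized row with probability $(1-(b-1)b^{-k})^D$. So, except with negligible probability, each generalized row contains only its own $k$ records, which makes the table minimal. It therefore suffices to analyze the mechanism that always outputs this table. Given its output, the sets are independent. Within a set, the suppressed columns are independent uniform nonconstant vectors in $[b]^k$.

**Singling out.** Consider one suppressed column and a mean-zero function $h$ of one entry. Given the other $k-1$ entries, $h$ has mean zero unless they all equal some $a$. In that case its mean is $-h(a)/(b-1)$. So the maximal correlation $\rho$ between one entry and the rest satisfies
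$$\rho^2=\frac1{(b-1)(b^{k-1}-1)},$$
and $k\rho=O(1/k)$. The maximal correlation of a product of independent pairs is the largest of their maximal correlations [5]. Hence $\rho$ also bounds the correlation between a record and the rest of its set.

Fix a predicate. For a set $C$, let $Z_C$ count its matching records. Let $p$ be the probability that a given record of $C$ matches, and put $\lambda_C=kp$. We bound the total variation distance from $Z_C$ to $\mathrm{Pois}(\lambda_C)$ in two cases.

- Suppose $p\ge k^{-2}$. Revealing the records in turn shows that $Z_C$ is within $k\rho\sqrt p\le k\rho\lambda_C$ of $\mathrm{Bin}(k,p)$. That distribution is within $kp^2=\lambda_C^2/k$ of Poisson.
- Suppose $p<k^{-2}$. Then $\mathbb EZ_C(Z_C-1)\le\lambda_C^2+k\rho\lambda_C=O(\lambda_C/k)$. This moment bounds both $\Pr[Z_C\ge2]$ and $|\Pr[Z_C=1]-\lambda_C|$. The same estimates hold for the Poisson variable.

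In both cases the distance is $O((\lambda_C+\lambda_C^2)/k)$. Thus $Z=\sum_C Z_C$ is within $O((\lambda+\lambda^2)/k)$ of $\mathrm{Pois}(\lambda)$, where $\lambda=\mathbb EZ$.

If $\lambda\le10$, then $\Pr[Z=1]\le1/e+O(1/k)$. If $\lambda>10$, Claim A.4 applies because nonconstant vectors are capped vectors. It gives $\Pr[Z=1]\le2\lambda/(\lambda-1)^2<1/e$.

**Downcoding.** Refining an entry asserts that a particular symbol occurs in a suppressed column of its set. For $b\ge3$ this is false with probability
$$\theta=\frac{(b-1)^k-(b-1)}{b^k-b}>0.$$
Refining $\Delta$ rows makes such an assertion about at least $\Delta/k$ independent sets. All are true with probability at most $(1-\theta)^{\Delta/k}$. ∎

### A.7 Theorem 5.2

Let $r=\lfloor D/(4k\cdot4^k)\rfloor$ and $T=2^r$. By the Gilbert–Varshamov bound, there is a linear code $\Lambda\subseteq\mathbb F_2^D$ of dimension $r$ whose dual distance exceeds $\gamma D$, for some $\gamma=\gamma(k)>0$. Choose $c_1,\dots,c_T\in\mathbb F_2^D$ independently and uniformly. To sample from $U$, choose a uniform index $u\in[T]$ and then a uniform point of the coset $c_u+\Lambda$.

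Part 1 holds within every coset, by the dual distance. For Part 3, polynomially many samples have distinct indices except with negligible probability. Given distinct indices, they are independent and uniform over the choice of the $c_u$.

For Part 2, call $U$ *good* if the following holds for every $1\le m\le2k-1$. Whenever $\mathbf z_0,\dots,\mathbf z_m$ come from cosets with distinct indices, $\mathbf z_0$ lies outside the smallest subcube containing $\mathbf z_1,\dots,\mathbf z_m$. For fixed indices and codewords this fails with probability $(1-2^{-m})^D$. So $U$ fails to be good with probability at most
$$2k\,T^{4k}\exp(-2D/4^k)=\mathrm{negl}(N).$$

Suppose $U$ is good and the $N$ records have distinct indices. A minimal table has no class of size $2k$ or more, because any $k$ of its records would span a smaller subcube and could be split off. Each published row is also the smallest subcube containing its class. Hence the cosets that meet a published row are exactly the $N$ cosets that were sampled.

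The attacker outputs their membership predicates. These are disjoint by the case $m=1$, each has weight $1/T$, and each isolates. ∎
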